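# One Coreset for Every Next Layer: The Price of Sharing Neurons in Data-Independent Pruning

Claude

*Autonomous unpublished manuscript*

## Abstract

A hidden neuron can be pruned only if every neuron in the next layer can do without it. Coresets for pruning must therefore be shared by many outputs. Optimal coresets are known for a single output, while the general bounds for a layer come from sampling and grow with the number of outputs.

We determine the cost of this sharing. For every activation function, one subset of neurons serves all next layers whose weights lie below a given envelope, on all inputs. Up to absolute constants, its size and its maximum or Euclidean error match the worst-case optimum for a single output. For error in $\ell_q$, a coreset of $m$ neurons loses a factor of order $m^{\max(0,\,1/q-1/2)}$, and this is sharp for every $q\in[1,\infty]$. In particular, a ReLU layer in dimension $d$ needs $\Theta_d(\varepsilon^{-2(d-1)/(d+2)})$ neurons for any number of outputs. The new weights must depend nonlinearly on the old ones: linear rules need $\Omega_d(\varepsilon^{-(d-1)/2})$ neurons.

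## 1 Introduction

Neural pruning replaces a layer by a subset of its neurons with new outgoing weights. Mussay et al. (2020) cast it as a coreset problem and asked for a guarantee on every input in a ball. For one output $\sum_p w(p)\phi(p^Tx)$, they sample neurons according to their sensitivity. For $k$ outputs, their Algorithm 2 samples according to the largest of the $k$ sensitivities. Their Corollary 9 states a size bound that depends on the total sensitivity but not on $k$.

The weights of that algorithm cannot meet such a bound. Take $2m$ ReLU neurons $p\in[1/2,1]$. For every subset $A$ of them, take an output with weight $1/(2m)$ on $A$ and zero (or negligible) weight elsewhere. The total sensitivity is at most 1. Whichever $m$ neurons are kept, some output uses exactly the discarded ones, and rescaling its weights leaves an error of at least about $1/4$ at $x=1$. A union bound repairs the statement at the cost of a $\log k$ term.

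This example is easy for an algorithm that may create new connections, since its neurons are proportional. It therefore leaves a basic question open: **at equal total sensitivity, does a layer need a larger coreset than a single output?** The question is most delicate when sampling is not optimal. Better coresets for one output rely on cancellations tailored to its weights, and different outputs ask for different cancellations.

**Our Contributions:** We show that the answer is no, up to absolute constants, for every activation function and input domain, when the error is measured in $\ell_q$ with $q\ge2$. The neurons can be selected before the next layer is known, from an upper bound on their outgoing weights. For $q<2$ the answer is yes, and we find the exact order of the worst-case loss. Table 1 lists the resulting sizes for common activations.

## 2 Related Work

### 2.1 Coresets

For one ReLU output, the coreset problem is essentially the approximation of zonoids by zonotopes. The optimal error in fixed dimension was found by Bourgain, Lindenstrauss and Milman (1989), Matoušek (1996) and Siegel (2023). These constructions handle one weight vector at a time.

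Reis and Rothvoss (2026) construct linear-size $\ell_1$ sparsifiers for subspaces. Their theorem gives a stronger, two-sided form of our inequality (4) when the neurons span a space of dimension $O(m)$. We assume no bound on this dimension. Step 2 of our Lemma 9 was suggested by their argument with Minkowski differences. The lemma also uses the pigeonhole step of Beck's partial coloring method (1981), and the shattering results of Elton (1983) and Pajor (1985).

### 2.2 Model Compression

**Sampling and merging:** Mussay et al. (2020), Liebenwein et al. (2020) and Tukan et al. (2022) sample neurons and rescale their weights. Srinivas and Babu (2015) and Chee et al. (2022) merge discarded neurons into retained ones. Once the selection and merging pattern are fixed, all these rules are linear in the outgoing weights.

**Fixed features:** Closest to our question is the work of Chen, Long and Wu (2023). They show that one random sample of features approximates a whole ball of networks, at Monte Carlo rates. Their tool is a duality between approximation and estimation, which we also use. Together with the contraction principle, that duality already suffices for the second row of Table 1 when $q=\infty$. Liu, Mao and Xu (2025) obtain faster $L_2$ rates for Sobolev targets from well-distributed fixed ReLU features. Our results give the optimal uniform error for arbitrary activations, using only neurons of the given layer.

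## 3 Method

We begin with an informal account of the construction, followed by the definitions and results. The proofs are in the Appendix.

### 3.1 A Coreset That Is Independent of the Next Layer

Let $\nu(p)$ bound the outgoing weights of neuron $p$. We seek a sparse $s\ge0$ such that any weights below $\nu$ can be replaced by weights below $s$.

A sample from $\nu$ is not enough, because an output may rely on a group of neurons that the sample misses. We show that one *patch* repairs all such outputs at once. The patch may involve every neuron, but it carries only a quarter of the total weight. We compress the patch recursively and trim the result to the target size. The errors form a geometric series, so no logarithm appears.

> **Algorithm 1:** Shared-Coreset$(\nu,m,j)$
>
> **Input:** weights $\nu\ge0$ and integers $m\ge1$, $j\ge0$. Here $K$ is the constant of Lemma 9.
> **Output:** weights $s\ge0$ on at most $124Km$ neurons.
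>
> 1. If $j=0$ or $\nu=0$, return $0$.
> 2. Choose a sample $b$ of $Km$ neurons and a patch $a$ (Lemma 10).
> 3. Set $s:=b+{}$Shared-Coreset$(a,m,j-1)$.
> 4. If $s$ uses more than $124Km$ neurons, trim it (Lemma 11).
> 5. Return $s$.

### 3.2 Preliminaries

A *family of neurons* is a uniformly bounded collection of functions $f_p:X\to\mathbb R$, indexed by $p\in\mathcal P$. We write $\|f\|=\sup_{x\in X}|f(x)|$. The *standard family* of an activation $\phi$ has $f_p(x)=\phi(p^Tx)$, with $p$ and $x$ in the unit ball of $\mathbb R^d$. Other radii amount to rescaling $\phi$.

**Definition 1 (layer).** A layer is a finite set $P\subseteq\mathcal P$ with outgoing weights $w:P\to\mathbb R^k$. Its *total sensitivity* in $\ell_q$ is $\sum_p\|w(p)\|_q$.

For $q=\infty$ and neurons normalized to $\|f_p\|=1$, this is the total sensitivity of Mussay et al.

**Definition 2 (coreset error).** The $\ell_q$ error of $C\subseteq P$ with weights $u:C\to\mathbb R^k$ is
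$$\sup_{x\in X}\Big\|\sum_{p\in P}w(p)f_p(x)-\sum_{p\in C}u(p)f_p(x)\Big\|_q .$$
Let $e_q(m)$ be the supremum, over all $k$ and all layers of total sensitivity at most 1, of the least error with $|C|\le m$. Let $e(m)$ be the same quantity with $k=1$.

Clearly $e(m)\le e_q(m)$. We compare the two through the following parameter.

**Definition 3 (margin).** With repetitions allowed among the $p_i$, let
$$\gamma(m)=\sup_{p_1,\dots,p_m\in\mathcal P}\ \min_{\|a\|_1=1}\Big\|\sum_{i=1}^m a_if_{p_i}\Big\|.$$

If $w$ is uniform on $2m$ distinct neurons with total 1, and $u$ uses only $m$ of them, then $\|w-u\|_1\ge1/2$. Hence
$$\gamma(2m)\le 2e(m).\tag{1}$$

Throughout, $\sigma$ is a uniformly random sign vector.

**Theorem 4 (Elton, 1983).** For every $\eta\in(0,1)$ there is $c>0$ with the following property. If $v_1,\dots,v_n$ lie in the unit ball of a real normed space and $\mathbb E\|\sum_i\sigma_iv_i\|\ge\eta n$, then some $J\subseteq[n]$ with $|J|\ge cn$ satisfies $\|\sum_{i\in J}a_iv_i\|\ge c\sum_{i\in J}|a_i|$ for all real $a_i$.

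### 3.3 Main Theoretical Results

We first show that sharing is costly when $q<2$, and when the new weights are linear in the old ones.

**Theorem 5 (limits of sharing).** Let $1\le q\le2$.

(a) For every integer $\Lambda\ge1$ there is $c_\Lambda>0$ such that, for all large $m$, some family of ReLU neurons on a finite input set has
$$e_q(\Lambda m)\ge c_\Lambda\, m^{1/q-1/2}e(m)>0.$$

(b) The standard ReLU family in dimension $d\ge2$ has $e_q(m)\ge c_d\,m^{1/q-1-2/(d-1)}$, where $c_d>0$.

(c) For every $m$, that family contains a set $P$ with the following property. For every $C\subseteq P$ with $|C|\le m$ and every linear map $R:\mathbb R^P\to\mathbb R^C$, the weights $u=Rw$ have error at least $c_d\,m^{-2/(d-1)}$ for some $w$ with $|w|\le1/|P|$.

The proof is in Appendix A.2. Our main theorem gives the upper bounds. Note that $C$ is chosen before $k$, $q$ and $w$.

**Theorem 6 (one coreset for every next layer).** There is an absolute integer constant $c_0$ such that the following holds for every family of neurons. Let $P\subseteq\mathcal P$ be finite, let $\nu:P\to[0,\infty)$ have total $t$, and let $m\ge1$. Put $M=c_0m$ and $\varepsilon=c_0\gamma(m)t$. There are $C\subseteq P$ with $|C|\le M$, and $s:C\to[0,\infty)$ of total at most $2t$, such that for every $k$ and every $w:P\to\mathbb R^k$:

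(i) If $2\le q\le\infty$ and $\|w(p)\|_q\le\nu(p)$ for all $p$, then some weights $u$ on $C$, with $\|u(p)\|_q\le s(p)$, have $\ell_q$ error at most $\varepsilon$.

(ii) If $1<q<2$ and $\|w(p)\|_q\le\nu(p)$ for all $p$, then some weights $u$ on $C$ have $\ell_q$ error at most $2\big(1+(q-1)^{-1/2}\big)M^{1/q-1/2}\varepsilon$.

(iii) If $\|w(p)\|\le\nu(p)$ for all $p$, in any norm on $\mathbb R^k$, then the weights $u(c)=\sum_pR_{cp}w(p)$ have error at most $(1+\sqrt M)\varepsilon$ in that norm. The matrix $R$ depends only on $P$ and $C$.

The proof is in Appendix A.1.

### 3.4 From One Output to a Whole Layer

Apply Theorem 6 with $\nu(p)=\|w(p)\|_q$ and with $2m$ in place of $m$. Together with (1) and Theorem 5(a), this answers our question.

**Corollary 7 (the price of sharing).** For every family of neurons, every $m\ge1$ and every $q\in[1,\infty]$,
$$e_q(2c_0m)\le A_q\,m^{\max(0,\,1/q-1/2)}\,e(m).$$
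Here $A_q$ depends only on $q$, and $A_q=2c_0$ for $q\ge2$. For each $q$, the order of growth in $m$ is best possible.

No assumption is made on how $e(m)$ decays. For $q\ge2$, any bound for one output in terms of its total sensitivity therefore holds for whole layers.

## 4 Examples

### 4.1 Common Activations

**Corollary 8.** Let $2\le q\le\infty$ and $0<\varepsilon\le1/2$. Every layer from a standard family in Table 1, with total sensitivity $t$, has a coreset of the listed size and $\ell_q$ error at most $\varepsilon t$. The first row is optimal as $\varepsilon\to0$.

| Activation | Coreset size, for any number of outputs |
|---|---|
| ReLU, $d\ge2$ | $\Theta_d\big(\varepsilon^{-2(d-1)/(d+2)}\big)$ |
| 1-Lipschitz with $\lvert\phi(0)\rvert\le1$ | $O(\varepsilon^{-2})$, independent of $d$ |
| binary step, $d\ge3$ | $O_d\big(\varepsilon^{-2(d-1)/d}\big)$ |
| sigmoid, softplus, soft-clipping, $e^{-x}$ | $O_{d,\phi}\big(\log^d(1/\varepsilon)\big)$ |

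*Table 1: Coresets per layer. The rates were known for one output. Appendix A.3 verifies the margins.*

### 4.2 Properties of the New Weights

**They must be nonlinear.** For ReLU, the exponent in Table 1 is below 2 in every dimension. By Theorem 5(c), a linear rule needs $\Omega_d(\varepsilon^{-(d-1)/2})$ neurons. This covers rescaling, fixed merging patterns and least-squares refitting.

**They may have to change sign.** Let $\phi(\tau)=\max(1+\tau,0)$, and let $P$ be any finite subset of the unit circle in $\mathbb R^2$. On the unit disc all neurons are affine. Hence $\gamma(4)=0$, and Theorem 6 gives an exact coreset of constant size. However, $f_p$ is the only neuron that vanishes at $x=-p$, so it is not a non-negative combination of the others. If each neuron feeds its own output, an exact coreset with non-negative weights must be all of $P$.

## 5 Conclusion

In the maximum and Euclidean norms, a layer has coresets as small as those of a worst-case single output with the same total sensitivity. In $\ell_q$ with $q<2$, sharing costs a factor of order $m^{1/q-1/2}$. These are existence results: the constants are large, and we do not have a polynomial-time implementation of Algorithm 1. Once the neurons are selected, finding the weights is a convex problem. Efficient selection at the optimal size remains open.

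## A Appendix

For a finitely supported scalar or vector function $y$ on $X$, put $F_y(p)=\sum_xf_p(x)y(x)$. Let $\mathcal F$ consist of the $F_y$ with $y$ scalar and $\|y\|_1\le1$. Then $\|\sum_pz(p)f_p\|=\sup_{F\in\mathcal F}\sum_pz(p)F(p)$. For $\mu\in\mathbb R^P$ define
$$\Delta(\mu)=\sup_{F\in\mathcal F}\sum_p\mu(p)|F(p)|.$$
The function $\Delta$ is continuous, subadditive, positively homogeneous, and non-decreasing in each coordinate. Weights are extended by zero outside their domain, and $\mathbf 1_p$, $\mathbf 1_S$ denote indicator vectors.

### A.1 Proof of Theorem 6

Fix $m$ and any number $\gamma>\gamma(m)$.

**Lemma 9.** There is an absolute integer constant $K$ with the following property. Let $n\ge Km$ and $p_1,\dots,p_n\in\mathcal P$, with repetitions allowed. There are vectors $a^\sigma\in[0,3]^n$, for $\sigma\in\{\pm1\}^n$, such that $\mathbb E\|a^\sigma\|_1\le n/8$ and
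$$\sum_i(\sigma_i-a_i^\sigma)\,|F(p_i)|\le K\gamma n\qquad\text{for all }\sigma\text{ and all }F\in\mathcal F.$$

*Proof.* Let $h(\theta)=2\theta\ln\frac1\theta+\ln\frac{1+\theta}{1-\theta}$. Fix $\theta\in(0,1)$ with $\theta+\sqrt{2h(\theta)}\le1/10$, and write $h=h(\theta)$. Let $c$ be the constant of Theorem 4 for $\eta=\theta^2$. Take $K\ge\max(2/c,\,3200)$. Write $F_i=F(p_i)$ and $N(z)=\|\sum_iz_if_{p_i}\|$.

*Step 1: many sign vectors give similar networks.* Consider the seminorm
$$N'(v)=\inf_{z\in\mathbb R^n}\Big(\|v-z\|_1+\frac c\gamma N(z)\Big).$$
The coordinate vectors have $N'\le1$. Suppose that $\mathbb EN'(\sigma)\ge\theta^2n$. Theorem 4, applied modulo the kernel of $N'$, gives at least $cn\ge m$ coordinates on which
$$c\|a\|_1\le N'(a)\le(c/\gamma)N(a).$$
This contradicts $\gamma>\gamma(m)$. By Markov's inequality, at least half of all sign vectors can therefore be written as $\sigma=z^\sigma+r^\sigma$ with
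$$\|r^\sigma\|_1\le2\theta^2n,\qquad N(z^\sigma)\le2\theta^2\gamma n/c\le K\gamma n.$$

Round each coordinate of $r^\sigma/\theta$ toward zero. The result is an integer vector of $\ell_1$ norm at most $2\theta n$. The number of such vectors is at most
$$\theta^{-2\theta n}\sum_{v\in\mathbb Z^n}\theta^{\|v\|_1}=e^{hn}.$$
Hence a set $\mathcal A$ of at least $2^{n-1}e^{-hn}$ sign vectors shares one rounding. For $\sigma,\sigma'\in\mathcal A$ we have $\|r^\sigma-r^{\sigma'}\|_\infty\le2\theta$, so
$$\tfrac12\sum_i(\sigma_i-\sigma_i')F_i\le\theta\sum_i|F_i|+K\gamma n\qquad(F\in\mathcal F).\tag{2}$$

*Step 2: inserting absolute values.* A set $S\subseteq[n]$ is *shattered* if every sign pattern on $S$ extends to a member of $\mathcal A$. Pajor's lemma states that at least $|\mathcal A|$ sets are shattered. For such an $S$, let $\xi$ equal $1$ on $S$ and $-1$ elsewhere. Let $\Xi$ be the set of these vectors $\xi$.

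Given $F$, choose $\sigma,\sigma'\in\mathcal A$ with $\sigma_iF_i=|F_i|$ and $\sigma_i'=-\sigma_i$ for $i\in S$. The left side of (2) is then at least $\sum_i\xi_i|F_i|$. Thus
$$\sum_i(\xi_i-\theta)|F_i|\le K\gamma n\qquad(\xi\in\Xi,\ F\in\mathcal F).\tag{3}$$

*Step 3: passing to all sign vectors.* Let $\rho(\sigma)$ be the Hamming distance from $\sigma$ to $\Xi$. By the bounded differences inequality,
$$\tfrac12e^{-hn}\le\Pr(\rho=0)\le\exp\big(-2(\mathbb E\rho)^2/n\big).$$
Let $\xi\in\Xi$ be nearest to $\sigma$, and put $a_i^\sigma=\theta+|\sigma_i-\xi_i|$. Then $\sigma_i-a_i^\sigma\le\xi_i-\theta$, so (3) gives the required inequality. Finally,
$$\mathbb E\|a^\sigma\|_1=\theta n+2\mathbb E\rho\le n\Big(\theta+\sqrt{2h}+\sqrt{2\ln2/n}\Big)\le n/8.\qquad\square$$

From now on $n=Km$ and $c_0=124K$, so that $M=124n$.

**Lemma 10 (sample and patch).** Let $\nu\ge0$ on $P$ have total $t$. There are $b,a\ge0$ on $P$ such that $b$ has total $t$ and at most $n$ nonzero entries, $\|a\|_1\le t/4$, and $\Delta(\nu-b-a)\le2K\gamma t$.

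*Proof.* We may assume $t=1$. Draw $p_1,\dots,p_n,p_1',\dots,p_n'$ independently from $\nu$, and draw $\sigma$. If $\sigma_i=1$, place $p_i'$ in a first sample and $p_i$ in a second. Otherwise do the reverse. The two samples are independent and i.i.d. from $\nu$. Their empirical measures $b$ and $b'$ satisfy
$$b'-b=\frac1n\sum_i\sigma_i\mathbf 1_{p_i}+\frac1n\sum_i(-\sigma_i)\mathbf 1_{p_i'}.$$
Apply Lemma 9 to each of the two sums. We obtain a random $\tilde a\ge0$ with $\mathbb E\|\tilde a\|_1\le1/4$, such that $\Delta(b'-b-\tilde a)\le2K\gamma$ always holds.

Put $a=\mathbb E[\tilde a\mid b]$. Since $\mathbb E[b'\mid b]=\nu$ and $\Delta$ is convex, $\Delta(\nu-b-a)\le2K\gamma$ for every outcome $b$. For some outcome, $\|a\|_1\le1/4$. $\square$

**Lemma 11 (trimming).** Let $s\ge0$ have more than $M$ nonzero entries. There is $s'\ge0$ with at least $n$ fewer nonzero entries, $\|s'\|_1\le\frac65\|s\|_1$, and $\Delta(s-s')\le K\gamma\|s\|_1/15$.

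*Proof.* Let $J$ consist of the $4n$ neurons of smallest positive weight, and let $\tau$ be their largest weight. Then $\tau\le\|s\|_1/(120n)$. Apply Lemma 9 to $J$, and put
$$S=\{i\in J:\sigma_i=1,\ a_i^\sigma\le1/2\}.$$
We have $\mathbb E|S|\ge2n-2\mathbb E\|a^\sigma\|_1\ge n$. Fix $\sigma$ with $|S|\ge n$. The coefficients $\sigma_i-a_i^\sigma$ are at least $1/2$ on $S$ and at least $-4$ on $J\setminus S$. Multiplying the inequality of Lemma 9 by $2\tau$ gives
$$\Delta(\tau\mathbf 1_S-8\tau\mathbf 1_{J\setminus S})\le8K\gamma n\tau\le K\gamma\|s\|_1/15.$$
Obtain $s'$ from $s$ by deleting the weights on $S$ and adding $8\tau$ to those on $J\setminus S$. Then $s-s'\le\tau\mathbf 1_S-8\tau\mathbf 1_{J\setminus S}$, and the total grows by at most $24n\tau\le\|s\|_1/5$. $\square$

**Selecting the neurons.** We prove the following by induction on $j$. For every $\nu\ge0$ of total $t$ there are $s,a\ge0$ with
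$$|\operatorname{supp}s|\le M,\quad\|s\|_1\le2t,\quad\|a\|_1\le4^{-j}t,\quad\Delta(\nu-s-a)\le3K\gamma t.$$
For $j=0$ take $s=0$ and $a=\nu$.

For $j\ge1$, obtain $b,a_1$ from Lemma 10. Apply the induction hypothesis to $a_1$ to obtain $s_1,a$. The vector $b+s_1$ has at most $M+n$ nonzero entries and total at most $3t/2$. Trim it once if necessary, and call the result $s$. Its total is at most $9t/5$, and
$$\begin{aligned}\Delta(\nu-s-a)&\le\Delta(\nu-b-a_1)+\Delta(a_1-s_1-a)+\Delta(b+s_1-s)\\&\le\big(2+\tfrac34+\tfrac1{10}\big)K\gamma t.\end{aligned}$$
This completes the induction.

The vectors $s\ge0$ with at most $M$ nonzero entries and total at most $2t$ form a compact subset of $\mathbb R^P$. Letting $j\to\infty$ and $\gamma\downarrow\gamma(m)$, we find one with $\Delta(\nu-s)\le3K\gamma(m)t\le\varepsilon$. Let $C$ be its support. By homogeneity,
$$\sum_p\big(\nu(p)-s(p)\big)|F_y(p)|\le\varepsilon\|y\|_1\qquad\text{for every scalar }y.\tag{4}$$

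Below, $q'$ is the conjugate exponent of $q$. For $y:X\to\mathbb R^k$ we write $|y|=\sum_x\|y(x)\|_{q'}$.

**Proof of (i).** For $1\le q'\le2$ there is a finite measure $\pi$ on $\mathbb R^k$ with $\|v\|_{q'}=\int|\langle g,v\rangle|\,d\pi(g)$. For $q'=1$ it is the counting measure on the coordinate vectors. Otherwise it is a multiple of the law of $k$ independent symmetric $q'$-stable variables. Apply (4) to $\langle g,y\rangle$ and integrate:
$$\sum_p\big(\nu(p)-s(p)\big)\|F_y(p)\|_{q'}\le\varepsilon|y|.$$
The error of $u$ equals $\sup_{|y|\le1}\sum_p\langle w(p)-u(p),F_y(p)\rangle$. The constraints $\|u(p)\|_q\le s(p)$ define a compact convex set. By the minimax theorem, the least error over this set is
$$\sup_{|y|\le1}\sum_p\Big(\langle w(p),F_y(p)\rangle-s(p)\|F_y(p)\|_{q'}\Big).$$
Hölder's inequality and the previous display bound this by $\varepsilon$.

**Proof of (ii).** The vectors $(f_p(x))_{p\in P}$ form a bounded subset of $\mathbb R^P$. Choose among them a basis of their span and a sufficiently fine net. This gives a finite $X_0\subseteq X$ such that all these vectors lie in twice the absolutely convex hull of those from $X_0$. At the cost of a factor 2, it suffices to bound the error on $X_0$.

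Call $y:X_0\to\mathbb R^k$ *balanced* if $F_y$ vanishes on $C$. Put $\Phi(y)=\sum_p\nu(p)\|F_y(p)\|_{q'}$. By duality for the distance to a subspace, the least error on $X_0$ is the maximum of $\sum_p\langle w(p),F_y(p)\rangle$ over balanced $y$ with $|y|\le1$. This sum is at most $\Phi(y)$.

Suppose first that a balanced $y$ takes values in a subspace $V$ of dimension at most $M$. By Lewis (1978), $V$ carries a Euclidean norm with
$$\|v\|_{q'}\le\|v\|_V\le M^{1/q-1/2}\|v\|_{q'}.$$
Apply (4) to $\langle g,y\rangle_V$, and average over a standard Gaussian $g\in V$. The terms involving $s$ vanish, so $\sum_p\nu(p)\|F_y(p)\|_V\le\varepsilon\sum_x\|y(x)\|_V$. Hence
$$\Phi(y)\le M^{1/q-1/2}\varepsilon|y|.\tag{5}$$

Now let $y$ be any balanced function with $|y|=1$. We write it as an average of functions to which (5) applies. Put $y(x)=\mu(x)v(x)$, where $\mu$ is a probability measure on the support of $y$ and $\|v(x)\|_{q'}=1$. Let $\psi_1,\dots,\psi_r$ be an orthonormal basis of the span of $\{f_c:c\in C\}$ in $L_2(\mu)$, so $r\le M$. Let $\kappa(x,x')=\sum_l\psi_l(x)\psi_l(x')$.

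Draw $x_1,\dots,x_M$ independently from $\mu$, and define on the support of $\mu$
$$\hat y(x)=\frac1M\sum_{i=1}^M\Big(\mathbf 1[x=x_i]-\mu(x)\kappa(x,x_i)\Big)v(x_i).$$
The values of $\hat y$ lie in the span of $M$ vectors. It is balanced, because $\sum_xf_c(x)\mu(x)\kappa(x,x_i)=f_c(x_i)$ for $c\in C$. Thus (5) applies to $\hat y$.

For fixed $x$, the vectors $Z_i=\kappa(x,x_i)v(x_i)$ are independent. Their mean is $\sum_{x'}\kappa(x,x')y(x')$, which is zero since $y$ is balanced. In particular $\mathbb E\hat y=y$. Nemirovski's inequality for independent centered vectors in $\ell_{q'}$, $q'\ge2$ (Dümbgen et al., 2010), gives
$$\mathbb E\Big\|\sum_iZ_i\Big\|_{q'}^2\le(q'-1)\sum_i\mathbb E\|Z_i\|_{q'}^2=(q'-1)M\kappa(x,x).$$
Since $\sum_x\mu(x)\kappa(x,x)=r\le M$, the Cauchy–Schwarz inequality yields $\mathbb E|\hat y|\le1+\sqrt{q'-1}$. By convexity of $\Phi$,
$$\Phi(y)\le\mathbb E\Phi(\hat y)\le\big(1+\sqrt{q'-1}\big)M^{1/q-1/2}\varepsilon.$$
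As $q'-1=1/(q-1)$, this proves (ii).

**Proof of (iii).** Let $E$ be the span of $\{f_c:c\in C\}$ in the space of bounded functions on $X$. By Kadec and Snobar (1971), there is a linear projection $\Pi$ onto $E$ of norm at most $\sqrt{\dim E}\le\sqrt M$. Choose $R$ with $\Pi f_p=\sum_cR_{cp}f_c$.

Let $v$ lie in the dual unit ball of the output norm, and put $G=\sum_p\langle v,w(p)\rangle f_p$. By (i) with $k=1$, the distance from $G$ to $E$ is at most $\varepsilon$. The error of $u$ in direction $v$ is $\|G-\Pi G\|\le(1+\sqrt M)\varepsilon$. $\square$

### A.2 Proof of Theorem 5

**A general bound.** Let $|P|=n$. Let $H$ be an $n\times n$ complex matrix with entries of modulus 1 and orthogonal rows, indexed by $P$. Suppose that the real and imaginary parts of each column of $\rho H$ lie in the closure of $\mathcal F|_P$. Consider the layer with $k=n$ and $w(p)=\mathbf 1_p/n$, which has total sensitivity 1.

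Let $(C,u)$ have $|C|\le n/2$ and $\ell_q$ error $\mathcal E$. The vectors $v_j=\rho\sum_p(w(p)-u(p))H_{pj}$ satisfy $\|v_j\|_q\le2\mathcal E$. For $p\notin C$, orthogonality gives $\frac1n\sum_jv_j(p)\overline{H_{pj}}=\rho/n$. Summing over these $p$ shows that $\rho/2\le\max_j\|v_j\|_1$. By Hölder's inequality,
$$\mathcal E\ge\tfrac14\rho\,n^{1/q-1}.\tag{6}$$

**Part (a).** Let $n\in[2\Lambda m,4\Lambda m)$ be a power of two, and let $H$ be a real Hadamard matrix of order $n$. The neurons are the coordinate vectors of $\mathbb R^n$. The inputs are the columns of $H$ and their negatives. Since $f_p(x)-f_p(-x)=p^Tx$, we may take $\rho=1/2$. Thus $e_q(\Lambda m)\ge n^{1/q-1}/8$.

The neurons take values in $\{0,1\}$, so the inputs define $2n$ sets of neurons. By Spencer (1985), $2n$ sets on $m'\le n$ points have discrepancy $O(\sqrt{m'\log(4n/m')})$. For $m'=\lfloor m/c_0\rfloor$ this gives $\gamma(m')=O_\Lambda(m^{-1/2})$. Theorem 6(i) then gives $e(m)=O_\Lambda(m^{-1/2})$. The neurons are linearly independent, so $e(m)>0$.

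**Part (b).** Let $D=d-1$, $L=\lceil(2m)^{1/D}\rceil$, and
$$\Gamma=\frac1{L\sqrt D}\{0,\dots,L-1\}^D,\qquad P=\{(z,1)/\sqrt2:z\in\Gamma\}.$$
For a unit vector $\theta\in\mathbb R^D$ and $|b|\le1$, the input $(\theta,b)/\sqrt2$ gives the function $z\mapsto\frac12(\theta^Tz+b)_+$ in $\mathcal F$. For $g\in C^2[-1,1]$ and $|\tau|\le1$, Taylor's formula reads
$$g(\tau)=g(-1)\frac{(1+\tau)_++(1-\tau)_+}2+g'(-1)(1+\tau)_++\int_{-1}^1g''(b)(\tau-b)_+\,db.$$
Take $H_{z\omega}=\exp(2\pi i\sqrt D\,\omega^Tz)$ for $\omega\in\{0,\dots,L-1\}^D$. The real and imaginary parts of each column have the form $g(\theta^Tz)$, with $g,g',g''$ bounded by $O_d(L^2)$. Hence (6) holds with $\rho=\Omega_d(L^{-2})$ and $n=L^D=\Theta_d(m)$.

**Part (c).** Use the same $P$. Given $R$, define vector weights $u(c)=(R_{cp}/n)_{p\in P}$. By the duality of $\ell_1$ and $\ell_\infty$, their $\ell_1$ error for the layer above equals the largest error of $Rw$ over scalar weights $|w|\le1/n$. Apply (6) with $q=1$. $\square$

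### A.3 Proof of Corollary 8

By Theorem 6(i) and (1), it suffices to estimate $\gamma(m)$. These estimates follow known single-output arguments. Write $D=d-1$.

**Lipschitz activations.** Take $a=\sigma/m$. The contraction principle gives $\gamma(m)\le3/\sqrt m$.

**Binary step.** Halfspaces through the origin cut out $O_d(m^D)$ subsets of $m$ points. For $D>1$, such set systems have discrepancy $O_d(m^{1/2-1/(2D)})$ (Matoušek, 1995). Thus $\gamma(m)=O_d(m^{-1/2-1/(2D)})$.

**Analytic activations.** Each activation in the last row is within $O(e^{-cj})$ of a polynomial of degree $j$ on $[-1,1]$, for some $c>0$. More than $\binom{j+d}d$ polynomials of degree at most $j$ in $x$ are linearly dependent. Hence $\gamma(m)=O(\exp(-c'm^{1/d}))$, with constants depending on $d$ and $\phi$.

**ReLU, upper bound.** We follow the chaining of Matoušek (1996) and Siegel (2023). We may assume that $p_1,\dots,p_m$ are nonzero with distinct directions, since otherwise the neurons are linearly dependent. By homogeneity, only unit inputs matter.

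Let $\chi_i(z)=\mathbf 1[p_i^Tz\ge0]$. For $\delta\in(0,1)$, Lemma 6 of Matoušek (1996) provides a net of $O_d(\delta^{-D})$ unit vectors with the following property. Every unit $x$ has a net point $z$ with $\|x-z\|_2\le\delta$, and with $\chi_i(x)\ne\chi_i(z)$ for at most $\delta m$ indices $i$.

Use these nets at the scales $\delta_j=2^{-j}(A/m)^{1/D}$, $0\le j\le J$. Here $A=A(d)$ is large, $m>A$, and $\delta_Jm<1$. Given $x$, let $z_J$ be its net point at level $J$. Let $z_{j-1}$ be a fixed net point of $z_j$ at level $j-1$. Then $\|x-z_j\|_2\le2\delta_j$, and
$$(p_i^Tx)_+=\chi_i(z_0)\,p_i^Tx+\sum_{j=1}^J\big(\chi_i(z_j)-\chi_i(z_{j-1})\big)p_i^Tx.$$
View each term as a vector indexed by $i$. The first term lies in a fixed subspace $V$ of dimension $O_d(m/A)\le m/2$.

In the $j$th summand, write $x=z_j+(x-z_j)$. The summand is then a combination, with coefficients of absolute value at most 2, of $d+1$ vectors that depend only on $z_j$. They are obtained by replacing $x$ with $z_j$, or with $\delta_j$ times a coordinate vector. Each has at most $\delta_{j-1}m$ nonzero entries, of size at most $\delta_{j-1}$. Level $j$ has $O_d(2^{jD}m/A)$ such vectors $v$.

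Let $g$ be a standard Gaussian in $V^\perp$. By Šidák's inequality, all the bounds $|\langle g,v\rangle|\le2\sqrt{dj}\,\|v\|_2$ hold together with probability at least
$$\exp\Big(-O_d(m/A)\sum_{j\ge1}2^{jD}e^{-2dj}\Big)\ge e^{-m/100}.$$
Also $\mathbb E\|g\|_1\ge\sqrt{2/\pi}\,\dim V^\perp\ge0.39m$. Gaussian concentration gives $\Pr(\|g\|_1\le m/5)\le e^{-m/60}$. Hence some $g$ satisfies all the bounds and has $\|g\|_1>m/5$. Summing over the levels gives $\|\sum_ig_if_{p_i}\|=O_d(\delta_0^{3/2}\sqrt m)$. Therefore $\gamma(m)=O_d(m^{-1/2-3/(2D)})$.

**ReLU, lower bound.** Mao, Siegel and Xu (2024) prove the following embedding on the unit ball of $\mathbb R^D$. The unit ball of the Sobolev space $H^{(D+3)/2}$ lies in $O_d(1)$ times the closed absolutely convex hull of the functions $(\theta^Tz+b)_+$, with $\|\theta\|_2=1$ and $|b|\le1$.

Take $\Gamma$ and $P$ from Appendix A.2. Any signs on $\Gamma$ are interpolated by a sum of disjoint smooth bumps of radius $\Theta_d(1/L)$. This sum has Sobolev norm $O_d(L^{(D+3)/2})$. Choosing the signs of $a$ shows that
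$$\Big\|\sum_{p\in P}a_pf_p\Big\|=\Omega_d\big(L^{-(D+3)/2}\big)\|a\|_1.$$
Thus $\gamma(2m)=\Omega_d(m^{-1/2-3/(2D)})$, and (1) completes the proof. $\square$
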